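\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}{{\noindent\it Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Est}{E^{\mathrm{st}}}
\newcommand{\MSE}{\mathrm{MSE}}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp lower bounds for iterated fractional\\ Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fractional and weighted Tikhonov methods with exponents below one are meant to
improve on the classical method by smoothing less. We prove that, under
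worst-case noise and in the Hilbert space norm, they never do. For every compact
operator of infinite rank, every solution and every noise level, there is one
noise vector for which no nonstationary iteration with at most $n$ steps and
exponents at most one has an error below the worst-case error of $n$ classical
Tikhonov steps with one optimally chosen parameter. Every exponent larger than
one, in contrast, gives a strict improvement for some solution. When the ratio
of consecutive singular values tends to one and the number of steps is
unrestricted, we also determine, with exact constants, the saturation level and
the largest asymptotic gain for each bound on the exponents. With no such bound,
the largest gain at noise level $\delta$ is a factor
$(0.638\ldots)\sqrt{\log(1/\delta)}$.
\end{abstract}

%-------------------------------------------------------------
\section{Introduction}
%-------------------------------------------------------------
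Let $\X$ and $\Y$ be Hilbert spaces and let $K:\X\to\Y$ be a compact linear
operator of infinite rank. The task is to recover the minimal norm solution
$x^\dag$ of
\begin{equation}
Kx=y
\end{equation}
from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Tikhonov regularization
does so by damping the component of singular value $\sigma$ with the filter
$\sigma^2/(\sigma^2+\alpha)$; see \cite{EHN}. The \emph{weighted} method of
Hochstenbach and Reichel \cite{HR} and the \emph{fractional} method of Klann and
Ramlau \cite{KR} use instead
\begin{equation}\label{eq:steps}
\frac{\sigma^{r+1}}{\sigma^{r+1}+\alpha}\quad(r\ge0)
\qquad\mbox{and}\qquad
\Big(\frac{\sigma^2}{\sigma^2+\alpha}\Big)^{\gamma}\quad(\gamma\ge\tfrac12).
\end{equation}
Exponents $r<1$ and $\gamma<1$ damp small singular values less, and are
proposed as a remedy for oversmoothing; see also \cite{GKRR}.

Bianchi, Buccini, Donatelli and Serra-Capizzano \cite{BBDS} proved saturation
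results for both methods and showed that iteration overcomes them. Extending the
nonstationary iterated Tikhonov method \cite{HG}, they let both $\alpha$ and the
exponent change at every step. Their experiments show better restorations than
the classical iteration, for exponents below one as well as for unbounded
sequences of exponents. We ask how much accuracy these additional parameters can
yield at best, for a given solution $x^\dag$.

We use the error measure of the saturation results in \cite{BBDS}: the supremum
of the error over all $y^\delta$, for an arbitrary parameter choice rule. The
rule may even know $x^\dag$. The benchmark is the classical stationary iterated
Tikhonov method with the best parameter that does not depend on $y^\delta$. Our
results are the following.

\begin{itemize}
\item[(a)] With at most $n$ steps and all exponents at most one, the smallest
possible worst-case error is \emph{equal} to that of $n$ classical stationary
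steps (Theorem~\ref{thm:main}). This holds for every $K$, $x^\dag$, $\delta$ and
$n$, and also on the usual source sets. One noise vector works against all these
iterations and all their averages.

\item[(b)] The threshold one is exact. For every $K$, every $n$ and every
exponent larger than one, the stationary iteration strictly improves on the
benchmark for a suitable $x^\dag$ (Proposition~\ref{prop:threshold}).

\item[(c)] Let the singular values satisfy $\sigma_{m+1}/\sigma_m\to1$. Then (a)
gives the exact constant in the saturation rate $\delta^{2n/(2n+1)}$
(Proposition~\ref{prop:satn}). If the number of steps is free and
$r_k+1,\,2\gamma_k\le p$, where $2\le p\le\infty$, the iterations still
saturate, at the level $\delta(\log\frac1\delta)^{1/p}$
(Theorem~\ref{thm:satp}). For $p>2$, their largest asymptotic gain over the
classical iteration with a free number of steps is an explicit constant times
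$(\log\frac1\delta)^{1/2-1/p}$ (Theorem~\ref{thm:gain}).
\end{itemize}

In this error measure, then, any gain requires a step that damps the small
singular values \emph{more} than Tikhonov's filter does. These statements
concern attainable accuracy. The benchmark parameter depends on $x^\dag$, and we
do not count the cost of searching for it. Nor do they contradict the
experiments in \cite{BBDS}, which use single random noise vectors and the
discrepancy principle. For centred random noise we show that exponents at most
one reduce the optimal mean squared error by at most a factor $5/2$
(Proposition~\ref{prop:random}).

The closest earlier results are of three kinds. First, Vainikko \cite{Va} and
Tautenhahn \cite{Ta} showed that classical methods attain optimal error bounds,
including the constant, on source sets of limited smoothness. This leaves open
whether another filter is better for an individual solution. Second, for an
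individual solution, the quantities
$\inf_\alpha\sup_{y^\delta}$ and $\sup_{y^\delta}\inf_\alpha$ of the error
underlie the quasioptimality theory of Raus and H\"amarik \cite{RH}, and the
latter is used in the converse results of \cite{Ne,AEHS}. Hohage and Weidling
\cite[Lemma~4.2]{HW} compared the two up to a constant factor, within a
one-parameter family of filters. Instance-wise comparisons of different filters,
again up to constant factors, were recently obtained for linear regression
\cite{WBKLY,KFBLW}. Theorem~\ref{thm:main} shows that for iterated Tikhonov
regularization the two quantities coincide, and that they do not change when the
infimum is extended to the $2n$ parameters of the nonstationary iterations with
exponents at most one. Third, saturation of one-parameter methods of infinite
qualification is studied in \cite{Ma,HST}. We claim no novelty for the
saturation order of a single such family. The new points in (c) are the
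uniformity over all parameter sequences, the constants, and the bound on the
gain for every solution.

Section~\ref{sec:prelim} introduces the classes of filters and the error
measures. Section~\ref{sec:small} proves (a) and (b). The saturation results are
in Section~\ref{sec:sat}, and the gain from large exponents is determined in
Section~\ref{sec:large}. Section~\ref{sec:random} treats random noise.

%-------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
%-------------------------------------------------------------
Let $(\sigma_m;v_m,u_m)_{m\in\N}$ be a singular system of $K$, with
$\sigma_1\ge\sigma_2\ge\dots>0$ and $\sigma_m\to0$. A \emph{filter} is a
function $F:(0,\infty)\to[0,1]$ such that $F(\sigma)/\sigma$ is bounded. It
defines the bounded operator
\[
R_Fy=\sum_m F(\sigma_m)\sigma_m^{-1}\langle y,u_m\rangle v_m .
\]
Multiplying a pair $(v_m,u_m)$ by a number of modulus one does not change $R_F$.
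So, once $x^\dag\in N(K)^\perp$ is fixed, we may assume that
$x_m:=\langle x^\dag,v_m\rangle\ge0$. For $y^\delta=y-\sum_m\eta_mu_m$ we have
\begin{equation}\label{eq:coef}
\langle x^\dag-R_Fy^\delta,v_m\rangle
=(1-F(\sigma_m))\,x_m+F(\sigma_m)\,\frac{\eta_m}{\sigma_m}.
\end{equation}

We call each filter in \eqref{eq:steps}, with $\alpha>0$, a \emph{step}. Its
\emph{degree} is its order of vanishing at $\sigma=0$, namely $r+1$ or
$2\gamma$. Thus the exponent is at most one exactly when the degree is at most
two. Given steps $F_1,\dots,F_j$, the iteration
\[
x^0=0,\qquad x^k=x^{k-1}+R_{F_k}(y^\delta-Kx^{k-1})
\]
produces $x^j=R_Fy^\delta$, where
\begin{equation}\label{eq:product}
F=1-\prod_{k=1}^j(1-F_k).
\end{equation}
With weighted steps this is the nonstationary iterated weighted Tikhonov method
(NSIWT) of \cite{BBDS}, and with fractional steps it is the nonstationary
iterated fractional Tikhonov method (NSIFT). We allow the two kinds to be mixed.
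The iteration is \emph{stationary} if all steps are equal.

\begin{definition}
For $n\in\N\cup\{\infty\}$ and $2\le p\le\infty$, the class $\F_{n,p}$ consists
of the filters \eqref{eq:product} with a finite number $j$ of steps,
$0\le j\le n$, each of degree at most $p$.
\end{definition}

The classical stationary iteration with $n$ steps and $\alpha=n/t$, and its
limit, Showalter's method, have the filters
\begin{equation}
T^{(n)}_t(\sigma)=1-\Big(1+\frac{t\sigma^2}{n}\Big)^{-n},\qquad
T^{(\infty)}_t(\sigma)=1-e^{-t\sigma^2},\qquad t\ge0 .
\end{equation}
We drop the superscript when $n$ is fixed. Note that
$0<\partial_tT_t(\sigma)\le\sigma^2$, and hence $T_t(\sigma)\le t\sigma^2$.

\begin{definition}
For $M\subset N(K)^\perp$ and $\delta>0$, let
\begin{align*}
\Delta(\delta,M,F)&=\sup\|x^\dag-R_Fy^\delta\|,\\
\Est_n(\delta,M)&=\inf_{t\ge0}\Delta(\delta,M,T^{(n)}_t),\\
E_{n,p}(\delta,M)&=\sup\,\inf_{F\in\F_{n,p}}\|x^\dag-R_Fy^\delta\|,
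\end{align*}
where both suprema are over $x^\dag\in M$ and $\|y^\delta-Kx^\dag\|\le\delta$.
For $M=\{x^\dag\}$ we write $x^\dag$ in place of $M$.
\end{definition}

Any rule that selects a filter in $\F_{n,p}$, that is, the stopping index and
all the $\alpha_k$, $r_k$ and $\gamma_k$, has worst-case error at least
$E_{n,p}$. Moreover,
\begin{equation}\label{eq:trivial}
E_{n,2}(\delta,M)\le\Est_n(\delta,M).
\end{equation}
For finite $n$ this holds because $T^{(n)}_t\in\F_{n,2}$. For $n=\infty$ it
holds because $R_{T^{(k)}_t}\to R_{T^{(\infty)}_t}$ strongly as $k\to\infty$, by
dominated convergence.

\begin{definition}
A nonempty compact set $M\subset N(K)^\perp$ is \emph{admissible} if
\[
P=\{(|\langle x,v_m\rangle|^2)_{m\in\N}:\ x\in M\}
\]
is a convex subset of $\ell^1$.
\end{definition}

This condition is the quadratic convexity of \cite{DLM}. Every single point of
$N(K)^\perp$ is admissible, and so is every source set
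$\X_{\nu,\rho}=\{(K^*K)^{\nu/2}\omega:\|\omega\|\le\rho\}$ with $\nu,\rho>0$.

The next lemma collects the properties of the filters that we need. It is proved
in Appendix~A. For fixed $n$ and a filter $F<1$, define $t_F(\sigma)\ge0$ as the
unique $t$ such that $F(\sigma)=T^{(n)}_t(\sigma)$.

\begin{lemma}\label{lem:shape}
\begin{itemize}
\item[]
\item[(i)] If $n\in\N\cup\{\infty\}$ and $F\in\F_{n,2}$, then $t_F$ is
nonincreasing.
\item[(ii)] If $n\in\N$ and $F$ consists of $n$ equal steps of degree larger
than two, then $t_F$ is strictly increasing.
\item[(iii)] If $2\le p<\infty$ and $F\in\F_{\infty,p}$, then $F$ is
nondecreasing and $-\sigma^{-p}\log(1-F(\sigma))$ is nonincreasing.
\end{itemize}
\end{lemma}

%-------------------------------------------------------------
\section{Iterations with exponents at most one}\label{sec:small}
%-------------------------------------------------------------
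\subsection{A least favourable noise vector}

\begin{theorem}\label{thm:main}
Let $M$ be admissible, $\delta>0$ and $n\in\N\cup\{\infty\}$. There exist
$t_*\ge0$, $x_*\in M$ and $y_*\in\Y$ with $\|y_*-Kx_*\|\le\delta$ such that
$\hat x=R_{T^{(n)}_{t_*}}y_*$ satisfies
\begin{equation}\label{eq:attained}
\|x_*-\hat x\|=\Delta(\delta,M,T^{(n)}_{t_*})=\Est_n(\delta,M),
\end{equation}
and every $x$ in the closed convex hull of $\{R_Fy_*:F\in\F_{n,2}\}$ satisfies
\begin{equation}\label{eq:pyth}
\|x_*-x\|^2\ \ge\ \Est_n(\delta,M)^2+\|x-\hat x\|^2 .
\end{equation}
Here $t_*>0$ if $\|Kx_*\|>\delta$. In particular,
\begin{equation}\label{eq:identity}
E_{n,2}(\delta,M)=\Est_n(\delta,M).
\end{equation}
\end{theorem}

We first find a worst-case noise vector for which the error is stationary in
$t$, by an argument of Danskin's type \cite{Da}. For this vector, the derivative
of the error with respect to the filter value $F(\sigma_m)$ changes sign only
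once along the spectrum. A single crossing argument, familiar from total
positivity \cite{Ka}, then turns stationarity in $t$ into global optimality in
$\F_{n,2}$.

\medskip
\begin{proof}
\emph{Step 1: the optimal parameter.} The set $P$ is compact in $\ell^1$, and
$Q=\{q:q_m\ge0,\ \sum_mq_m\le\delta^2\}$ is compact and metrizable for
coordinatewise convergence. For $t\ge0$ and $\pi=(\xi,q)\in P\times Q$, set
\[
\Phi(t,\pi)=\sum_m\Big[(1-T_t(\sigma_m))\sqrt{\xi_m}
+\frac{T_t(\sigma_m)}{\sigma_m}\sqrt{q_m}\Big]^2 .
\]
For $t$ in a bounded interval, the $m$-th term and its $t$-derivative are
bounded in modulus by a constant times $\xi_m+\sigma_m^2q_m$. Since $P$ is
compact and $\sigma_m\to0$, both series converge uniformly. Hence $\Phi$ and
$\partial_t\Phi$ are continuous. By \eqref{eq:coef},
\[
\varphi(t):=\Delta(\delta,M,T_t)^2=\max_{\pi\in P\times Q}\Phi(t,\pi).
\]
The function $\varphi$ is continuous. Also
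$\varphi(t)\ge\delta^2T_t(\sigma_m)^2/\sigma_m^2$ for every $m$, so
$\varphi(t)\to\infty$ as $t\to\infty$. Let $t_*$ be a minimizer of $\varphi$.

\emph{Step 2: a stationary worst case.} Let $S$ be the set of maximizers of
$\Phi(t_*,\cdot)$. Since $\sqrt{\xi_mq_m}$ is concave in $(\xi_m,q_m)$, the
function $\Phi(t_*,\cdot)$ is concave and $S$ is convex. Take
$t_k\downarrow t_*$ and maximizers $\pi_k$ of $\Phi(t_k,\cdot)$. Then
\[
\Phi(t_k,\pi_k)=\varphi(t_k)\ge\varphi(t_*)\ge\Phi(t_*,\pi_k),
\]
so $\partial_t\Phi(\cdot,\pi_k)\ge0$ at some point of $(t_*,t_k)$. A limit point
$\pi^+$ of $(\pi_k)$ therefore lies in $S$ and satisfies
$\partial_t\Phi(t_*,\pi^+)\ge0$.

Suppose that $t_*=0$. Let $\pi^+=(\xi,q)$ and let $x_*\in M$ correspond to
$\xi$. Then
\[
0\le\tfrac12\partial_t\Phi(0,\pi^+)
=\sum_m\big(\sigma_m\sqrt{\xi_mq_m}-\sigma_m^2\xi_m\big)
\le\delta\|Kx_*\|-\|Kx_*\|^2 .
\]
Thus $\|Kx_*\|\le\delta$ and we may take $y_*=0$. All filters return $0$, and
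$\|x_*\|^2=\varphi(0)$, so \eqref{eq:attained} and \eqref{eq:pyth} hold.

From now on $t_*>0$. Taking $t_k\uparrow t_*$ gives $\pi^-\in S$ with
$\partial_t\Phi(t_*,\pi^-)\le0$. The segment from $\pi^-$ to $\pi^+$ contains a
point $(\xi,q)\in S$ at which $\partial_t\Phi(t_*,\cdot)$ vanishes. Let
$x_*\in M$ correspond to $\xi$, and normalize the singular vectors so that
$x_m=\langle x_*,v_m\rangle=\sqrt{\xi_m}$. Put
\[
\eta_m=\sqrt{q_m},\qquad y_*=Kx_*-\sum_m\eta_mu_m .
\]
Then \eqref{eq:attained} holds. Write $T_*=T_{t_*}$,
$\dot T_*=\partial_tT_t|_{t=t_*}$, and
\[
d_m=x_m-\frac{\eta_m}{\sigma_m},\qquad
z_m=x_m-T_*(\sigma_m)d_m,\qquad
\mu_m=z_md_m .
\]
The coefficients of $R_Fy_*$ are $F(\sigma_m)d_m$, and those of $x_*-\hat x$ are
$z_m$. We have $\sum_m|\mu_m|\sigma_m\le\|x_*-\hat x\|\,\|y_*\|$, so all series
below converge absolutely. The vanishing of $\partial_t\Phi$ reads
\begin{equation}\label{eq:stat}
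\sum_m\mu_m\dot T_*(\sigma_m)=0 .
\end{equation}

\emph{Step 3: one change of sign.} Let $g_m=T_*(\sigma_m)/\sigma_m>0$. The
vector $\eta$ maximizes
\[
\eta'\mapsto\sum_m\big[(1-T_*(\sigma_m))x_m+g_m\eta'_m\big]^2
\]
over the ball of radius $\delta$ in real $\ell^2$. The gradient at $\eta$ is
$(2g_mz_m)_m$, and it is nonzero because $\sum_mz_m^2=\varphi(t_*)>0$. Hence
there is $\lambda>0$ with $g_mz_m=\lambda\eta_m$ for all $m$. Inserting this in
$z_m=(1-T_*(\sigma_m))d_m+\eta_m/\sigma_m$ gives
\begin{equation}\label{eq:mu}
\mu_m=\frac{z_m^2}{1-T_*(\sigma_m)}
\Big(1-\frac{T_*(\sigma_m)}{\lambda\sigma_m^2}\Big).
\end{equation}
As $T_*$ is strictly concave in $\sigma^2$, the quotient $T_*(\sigma)/\sigma^2$
decreases strictly from $t_*$ to $0$ on $(0,\infty)$. If $\lambda\ge t_*$, the
$\mu_m$ would be nonnegative and not all zero, contrary to \eqref{eq:stat}. So
$T_*(\bar\sigma)=\lambda\bar\sigma^2$ for some $\bar\sigma>0$, and
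\begin{equation}\label{eq:sign}
\mu_m\le0\quad\mbox{if }\sigma_m\le\bar\sigma,\qquad
\mu_m\ge0\quad\mbox{if }\sigma_m\ge\bar\sigma .
\end{equation}

\emph{Step 4: other classical filters.} Let $H(t)=\sum_m\mu_mT_t(\sigma_m)$. We
have $\partial_tT_t=h_t\dot T_*$, where
\[
h_t(\sigma)=\Big(\frac{n+t_*\sigma^2}{n+t\sigma^2}\Big)^{n+1}
\quad(n<\infty),\qquad
h_t(\sigma)=e^{(t_*-t)\sigma^2}\quad(n=\infty).
\]
By \eqref{eq:stat},
\[
H'(t)=\sum_m\mu_m\dot T_*(\sigma_m)\,\big[h_t(\sigma_m)-h_t(\bar\sigma)\big].
\]
The function $h_t$ is increasing for $t<t_*$ and decreasing for $t>t_*$. By
\eqref{eq:sign}, every term is nonnegative in the first case and nonpositive in
the second. Thus $H(t)\le H(t_*)$ for all $t\ge0$.

\emph{Step 5: fractional and weighted filters.} Let $F\in\F_{n,2}$ and
$t=t_F(\bar\sigma)$. By Lemma~\ref{lem:shape}(i), $F\ge T_t$ on $(0,\bar\sigma]$
and $F\le T_t$ on $[\bar\sigma,\infty)$. Hence \eqref{eq:sign} gives
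$\sum_m\mu_mF(\sigma_m)\le H(t)\le H(t_*)$, that is,
\[
\langle x_*-\hat x,\,R_Fy_*-\hat x\rangle
=\sum_m\mu_m\big(F(\sigma_m)-T_*(\sigma_m)\big)\le0 .
\]
This inequality passes to every $x$ in the closed convex hull of the $R_Fy_*$.
Expanding $\|(x_*-\hat x)-(x-\hat x)\|^2$ yields \eqref{eq:pyth}. Finally,
\eqref{eq:pyth} and \eqref{eq:trivial} give \eqref{eq:identity}.
\end{proof}

For $M=\{x^\dag\}$ the theorem assumes nothing about $x^\dag$. It therefore
covers the non-smooth solutions for which small exponents were designed. By
\eqref{eq:pyth}, a method in $\F_{n,2}$ is strictly worse at $y_*$ than the
benchmark unless it returns the same vector.

\begin{corollary}
For every $x^\dag\in N(K)^\perp$, $\delta>0$ and $n\in\N\cup\{\infty\}$,
\[
\sup_{\|y^\delta-y\|\le\delta}\ \inf_{t\ge0}\|x^\dag-R_{T^{(n)}_t}y^\delta\|
=\inf_{t\ge0}\ \sup_{\|y^\delta-y\|\le\delta}\|x^\dag-R_{T^{(n)}_t}y^\delta\| ,
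\]
and this number is nonincreasing in $n$.
\end{corollary}
\begin{proof}
The left side never exceeds the right side, and \eqref{eq:pyth} applies to every
$x=R_{T^{(n)}_t}y_*$. Monotonicity follows from \eqref{eq:identity}, because
$\F_{n,2}$ grows with $n$.
\end{proof}

\subsection{Sharpness of the threshold}
There is no operator for which the bound on the exponents in
Theorem~\ref{thm:main} can be raised.

\begin{proposition}\label{prop:threshold}
Let $n\in\N$ and $0<\delta<\sigma_1$, and fix $r>1$ or $\gamma>1$. For a
suitable $\alpha$, the filter $F$ of the stationary $n$-step weighted,
respectively fractional, iteration with this exponent satisfies
$\Delta(\delta,v_1,F)<\Est_n(\delta,v_1)$.
\end{proposition}
\begin{proof}
Take $t_*$ from Theorem~\ref{thm:main} with $M=\{v_1\}$. It is positive, since
$\|Kv_1\|>\delta$. Let $\sigma'$ be the largest singular value smaller than
$\sigma_1$, and choose $\alpha$ so that $F(\sigma')=T_{t_*}(\sigma')$. By
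Lemma~\ref{lem:shape}(ii),
\[
F(\sigma_1)>T_{t_*}(\sigma_1),\qquad
F(\sigma_m)\le T_{t_*}(\sigma_m)\quad\mbox{if }\sigma_m<\sigma_1 .
\]
Let $\eta$ denote the norm of the noise component in the singular subspace of
$\sigma_1$. For any filter $G$, \eqref{eq:coef} gives
\[
\Delta(\delta,v_1,G)^2=\max_{0\le\eta\le\delta}\Big\{
\Big[1-G(\sigma_1)\Big(1-\frac{\eta}{\sigma_1}\Big)\Big]^2
+(\delta^2-\eta^2)\sup_{\sigma_m<\sigma_1}\frac{G(\sigma_m)^2}{\sigma_m^2}\Big\}.
\]
For each $\eta$, the expression in braces is strictly smaller for $G=F$ than for
$G=T_{t_*}$.
\end{proof}

%-------------------------------------------------------------
\section{Saturation results}\label{sec:sat}
%-------------------------------------------------------------
In this section and the next, $x^\dag\ne0$ is fixed. The asymptotic statements
use the condition
\begin{equation}\label{eq:dense}
\lim_{m\to\infty}\sigma_{m+1}/\sigma_m=1,
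\end{equation}
which holds, for example, if $\sigma_m\sim Cm^{-a}$ with $C,a>0$.

\subsection{A fixed number of steps}
Theorem~\ref{thm:main} reduces arbitrary rules for $2n$ parameters to the
a-priori choice of one. Set
\[
\ell_n=\max_{s>0}\frac{1-(1+s^2)^{-n}}{s},\qquad
c_n=\sqrt{2n+1}\,\Big(\frac{\ell_n^2}{2n}\Big)^{\frac{n}{2n+1}} .
\]

\begin{proposition}[Saturation for $n$ steps]\label{prop:satn}
Assume \eqref{eq:dense}, let $n\in\N$, and let
$W=(\sum_m\sigma_m^{-4n}x_m^2)^{1/2}\in(0,\infty]$. Then
\[
\lim_{\delta\to0}\delta^{-\frac{2n}{2n+1}}E_{n,2}(\delta,x^\dag)
=c_nW^{\frac1{2n+1}} .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:identity} it suffices to treat $\Est_n$. Let $R_\alpha$ be the
operator with filter $T^{(n)}_{n/\alpha}$, and let $b_\alpha=x^\dag-R_\alpha y$.
Since the noise may have either sign,
\begin{equation}\label{eq:twosided}
0\le\Delta(\delta,x^\dag,T^{(n)}_{n/\alpha})^2
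-\|b_\alpha\|^2-\delta^2\|R_\alpha\|^2\le2\delta\|R_\alpha^*b_\alpha\| .
\end{equation}
As $\alpha\to0$, we have $\alpha^{-n}\|b_\alpha\|\to W$ by monotone convergence,
and $\sqrt\alpha\,\|R_\alpha\|\to\ell_n$ by \eqref{eq:dense}. For $w,\ell>0$,
\begin{equation}\label{eq:min}
\min_{\alpha>0}\Big(\alpha^{2n}w^2+\frac{\delta^2\ell^2}{\alpha}\Big)
=(2n+1)\,w^{\frac2{2n+1}}\Big(\frac{\delta^2\ell^2}{2n}\Big)^{\frac{2n}{2n+1}},
\end{equation}
with the minimum at $\alpha^{2n+1}=\delta^2\ell^2/(2nw^2)$.

The optimal $\alpha$ tends to zero with $\delta$, because $\Est_n\to0$ while
$\|b_\alpha\|$ is positive and increasing in $\alpha$. So the lower bound
follows from \eqref{eq:twosided} and \eqref{eq:min} with arbitrary $w<W$ and
$\ell<\ell_n$. If $W<\infty$, dominated convergence gives
\[
\|R_\alpha^*b_\alpha\|^2\le\alpha^{2n-1}\sum_m
\min\Big\{\ell_n^2,\frac{\alpha}{\sigma_m^2}\Big\}\sigma_m^{-4n}x_m^2
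=o(\alpha^{2n-1}).
\]
At the minimizer in \eqref{eq:min} for $w=W$ and $\ell=\ell_n$, the right side
of \eqref{eq:twosided} is thus $o(\alpha^{2n})$. This proves the upper bound.
\end{proof}

For $n=1$ we have $c_1=\sqrt3/2$. Under \eqref{eq:dense} and for $\gamma\le1$,
this replaces the statement in \cite{BBDS} that the error cannot be
$o(\delta^{2/3})$ by a sharp asymptotic lower bound, valid even if $\gamma$
depends on the data.

\subsection{An arbitrary number of steps}
Put $L=\log(1/\delta)$ and
\[
\kappa_p=\max_{s>0}\frac{1-e^{-s^p}}{s}\quad(2\le p<\infty),\qquad
\kappa_\infty=1,\qquad
\sigma_\dag=\inf\{\sigma_m:x_m\ne0\}.
\]
We have $\kappa_2=0.638\ldots$, and $\sigma_\dag>0$ exactly when $x^\dag$ is a
finite combination of singular vectors. For finite $p$, let $s_p$ be a maximizer
in the definition of $\kappa_p$, and let
\[
a_p=\exp(-s_p^p),\qquad
B(\tau)=\Big(\sum_me^{-2(\sigma_m/\tau)^p}x_m^2\Big)^{1/2}.
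\]
The function $B$ is positive, continuous, increasing and bounded. Hence
\begin{equation}\label{eq:tau}
a_p\,\tau_\delta\,B(\tau_\delta)=\kappa_p\,\delta
\end{equation}
defines a unique $\tau_\delta>0$, and $\tau_\delta\to0$ as $\delta\to0$. The
next proof places the noise on one singular vector, as in the usual saturation
arguments \cite{EHN,Ne,AEHS}.

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:dense} and let $2\le p<\infty$. Then, as $\delta\to0$,
\[
E_{\infty,p}(\delta,x^\dag)\ge(1-o(1))\,\kappa_p\,\delta/\tau_\delta .
\]
\end{lemma}
\begin{proof}
For small $\delta$, let $j$ be the largest index with
$\sigma_j\ge s_p\tau_\delta$, and put $\tau=\sigma_j/s_p$. Then
$\tau\ge\tau_\delta$, and $\tau/\tau_\delta\to1$ by \eqref{eq:dense}. Take
$y^\delta=y-\delta u_j$ and any $F\in\F_{\infty,p}$. Both terms in
\eqref{eq:coef} are then nonnegative.

If $F(\sigma_j)\ge1-a_p$, the $j$-th coefficient of the error is at least
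$(1-a_p)\delta/\sigma_j=\kappa_p\delta/\tau$. Otherwise
Lemma~\ref{lem:shape}(iii) gives $1-F(\sigma)\ge a_p$ for $\sigma\le\sigma_j$,
and $1-F(\sigma)\ge e^{-(\sigma/\tau)^p}$ for $\sigma\ge\sigma_j$. The error is
then at least $a_pB(\tau)\ge a_pB(\tau_\delta)=\kappa_p\delta/\tau_\delta$.
\end{proof}

\begin{theorem}[Saturation for NSIWT and NSIFT]\label{thm:satp}
Assume \eqref{eq:dense} and let $2\le p\le\infty$. Then, with $1/\infty=0$ and
$1/0=\infty$,
\[
\lim_{\delta\to0}\frac{E_{\infty,p}(\delta,x^\dag)}{\delta\,L^{1/p}}
=\frac{\kappa_p}{\sigma_\dag}.
\]
\end{theorem}
\begin{proof}
Let $p<\infty$ and $x_m\ne0$. Inserting
$B(\tau)\ge x_me^{-(\sigma_m/\tau)^p}$ in \eqref{eq:tau} gives
\[
(\sigma_m/\tau_\delta)^p+\log(1/\tau_\delta)\ge L-O(1).
\]
The logarithm is negligible compared with the first term, so
$1/\tau_\delta\ge(1-o(1))L^{1/p}/\sigma_m$. Lemma~\ref{lem:lower} now yields the
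lower bound.

For the upper bound we may assume $\sigma_\dag>0$. Put
$\tau=\sigma_\dag L^{-1/p}$, and take $k$ equal weighted steps with $r=p-1$ and
$\alpha=k\tau^p$. The resulting filter $G_k$ increases to
$1-e^{-(\sigma/\tau)^p}$ as $k\to\infty$. Hence $\|R_{G_k}\|\le\kappa_p/\tau$
and $\|x^\dag-R_{G_k}y\|\to B(\tau)\le\delta\|x^\dag\|$. Therefore
\[
E_{\infty,p}(\delta,x^\dag)\le\delta\|x^\dag\|+\kappa_p\,\delta L^{1/p}/\sigma_\dag .
\]

Now let $p=\infty$. For $y^\delta=y-\delta u_m$, \eqref{eq:coef} shows that every
filter has error at least $\min\{x_m,\delta/\sigma_m\}$. This gives the lower
bound. If $\sigma_\dag>0$, fix $\tau$ strictly between $\sigma_\dag$ and the next
smaller singular value, and take one weighted step with $\alpha=\tau^{r+1}$. As
$r\to\infty$, its operator converges to the singular value expansion of $K^\dag$
truncated at $\tau$, whose error is at most $\delta/\sigma_\dag$.
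\end{proof}

Thus, under \eqref{eq:dense}, iteration with bounded exponents never reaches the
rate $O(\delta)$, however the parameters and the stopping index are chosen.

%-------------------------------------------------------------
\section{Iterations with large exponents}\label{sec:large}
%-------------------------------------------------------------
Unbounded sequences, such as $r_k=k$ with $\alpha_k=1/k!$, are used in
\cite{BBDS} to accelerate convergence for exact data. The next theorem
determines how much accuracy large exponents can gain for noisy data, when the
number of steps is free for both competitors.

\begin{theorem}\label{thm:gain}
Let $0\ne x^\dag\in N(K)^\perp$ and $L=\log(1/\delta)$.
\begin{itemize}
\item[(i)] For $0<\delta<\min\{1,\|y\|\}$, and without assuming
\eqref{eq:dense},
\[
\Est_\infty(\delta,x^\dag)\le
\big(\kappa_2\sqrt L+1+\sigma_1\|x^\dag\|\big)\,E_{\infty,\infty}(\delta,x^\dag).
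\]
\item[(ii)] If \eqref{eq:dense} holds and $2<p\le\infty$, then
\begin{equation}\label{eq:gain}
\limsup_{\delta\to0}\ L^{\frac1p-\frac12}\,
\frac{\Est_\infty(\delta,x^\dag)}{E_{\infty,p}(\delta,x^\dag)}
\le\frac{\kappa_2}{\kappa_p}.
\end{equation}
If moreover $\sigma_\dag>0$, the limit exists and equals $\kappa_2/\kappa_p$.
\end{itemize}
\end{theorem}
\begin{proof}
In both parts we use the bound
\begin{equation}\label{eq:show}
\Est_\infty(\delta,x^\dag)\le\Big(\sum_me^{-2t\sigma_m^2}x_m^2\Big)^{1/2}
+\kappa_2\,\delta\sqrt t,\qquad t>0 .
\end{equation}

(i) Choose $j$ with
$\sum_{m>j}\sigma_m^2x_m^2\le\delta^2<\sum_{m\ge j}\sigma_m^2x_m^2$. Let
$\eta_m=0$ for $m<j$ and $\eta_m=\sigma_mx_m$ for $m>j$, and choose
$\eta_j\in[0,\sigma_jx_j]$ so that $\|\eta\|=\delta$. As
$x_m\ge\eta_m/\sigma_m$, the coefficient \eqref{eq:coef} is at least
$\eta_m/\sigma_m$ for every filter. Consequently
\[
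E_{\infty,\infty}(\delta,x^\dag)\ge\Big(\sum_m\frac{\eta_m^2}{\sigma_m^2}\Big)^{1/2}
\ge\max\Big\{\frac{\delta}{\sigma_j},\Big(\sum_{m>j}x_m^2\Big)^{1/2}\Big\}.
\]
With $t=L/\sigma_j^2$, the right side of \eqref{eq:show} is at most
\[
\delta\|x^\dag\|+\Big(\sum_{m>j}x_m^2\Big)^{1/2}
+\kappa_2\sqrt L\,\frac{\delta}{\sigma_j},
\]
and (i) follows.

(ii) For $p=\infty$, \eqref{eq:gain} follows from (i). For $p<\infty$, take
$t=\tau_\delta^{-2}L^{1-2/p}$. Then
$t\sigma^2\ge\min\{(\sigma/\tau_\delta)^p,L\}$, and so
\[
e^{-t\sigma^2}\le e^{-(\sigma/\tau_\delta)^p}+\delta
\qquad\mbox{for all }\sigma>0 .
\]
By \eqref{eq:show} and \eqref{eq:tau},
\[
\Est_\infty(\delta,x^\dag)\le B(\tau_\delta)+\delta\|x^\dag\|+\kappa_2\delta\sqrt t
=\frac{\delta}{\tau_\delta}\Big(\frac{\kappa_p}{a_p}+\tau_\delta\|x^\dag\|
+\kappa_2L^{\frac12-\frac1p}\Big).
\]
Dividing by the bound of Lemma~\ref{lem:lower} proves \eqref{eq:gain}. Finally,
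$\Est_\infty=E_{\infty,2}$ by Theorem~\ref{thm:main}. If $\sigma_\dag>0$, the
limit is therefore given by Theorem~\ref{thm:satp}, applied with $2$ and with
$p$.
\end{proof}

\begin{remark}
Equality in \eqref{eq:gain} holds for a residual set of solutions. Indeed, both
errors are positive for $x^\dag\ne0$, and they are $1$-Lipschitz in $x^\dag$
because $\|I-R_FK\|\le1$. Consider the $x^\dag\ne0$ for which the expression in
\eqref{eq:gain} exceeds $\kappa_2/\kappa_p-1/k$ for some $\delta<1/k$. They form
an open subset of $N(K)^\perp$ that contains all nonzero finite combinations of
the $v_m$. It remains to intersect these dense open sets over $k\in\N$.
\end{remark}

%-------------------------------------------------------------
\section{Random noise}\label{sec:random}
%-------------------------------------------------------------
Suppose now that the noise coefficient along $u_m$ is a centred random variable
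of variance $\varepsilon_m^2$. The mean squared error of a filter is
\[
\MSE(F)=\sum_m\Big[(1-F(\sigma_m))^2x_m^2
+F(\sigma_m)^2\frac{\varepsilon_m^2}{\sigma_m^2}\Big]\in[0,\infty].
\]
Here small exponents can help. Let $\sigma_2<\sigma_1$, $x^\dag=v_2$,
$\varepsilon_1=\sigma_1$, and $\varepsilon_m=0$ for $m>1$. Then
$\MSE(F)=(1-F(\sigma_2))^2+F(\sigma_1)^2$, and $\MSE(T^{(1)}_t)$ is minimal at
some $t\in(0,\infty)$. The weighted step with $r<1$ that agrees with this filter
at $\sigma_2$ is smaller at $\sigma_1$, and hence strictly better. Such gains
are, however, limited.

\begin{proposition}\label{prop:random}
\begin{itemize}
\item[]
\item[(i)] For every $n\in\N\cup\{\infty\}$ and $F\in\F_{n,2}$ there is $t\ge0$
with $\MSE(T^{(n)}_t)\le\frac52\MSE(F)$.
\item[(ii)] If all $\varepsilon_m>0$ and $x_m/\varepsilon_m$ is nonincreasing in
$m$, then for every $F\in\F_{1,2}$ there is $t\ge0$ with
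$\MSE(T^{(1)}_t)\le\MSE(F)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We may assume $F\ne0$. Then $F$ is an increasing bijection from $(0,\infty)$
onto $(0,1)$. Let $\psi(f)=\frac{3f^2}{2(1-f^2)}$. Draw $\theta\in(0,1)$ at
random with distribution function $\Pi=\min\{1,\psi\}$, and set
$t=t_F(F^{-1}(\theta))$. Fix $\sigma$ and put $f=F(\sigma)$. By
Lemma~\ref{lem:shape}(i), $T_t(\sigma)\le f$ if $\theta\ge f$, and
$T_t(\sigma)\ge f$ if $\theta\le f$. Since $\psi$ is convex,
$\psi(f)+\psi(1-f)\ge2\psi(\frac12)=1$, and so $1-\Pi(f)\le\psi(1-f)$. Therefore
\begin{align*}
\mathbb{E}_\theta\,T_t(\sigma)^2&\le f^2+\Pi(f)(1-f^2)\le\tfrac52f^2,\\
\mathbb{E}_\theta\,(1-T_t(\sigma))^2&\le(1-f)^2+(1-\Pi(f))\big(1-(1-f)^2\big)
\le\tfrac52(1-f)^2 .
\end{align*}
Summing over the singular values gives
$\mathbb{E}_\theta\,\MSE(T_t)\le\frac52\MSE(F)$.

(ii) The $m$-th term of $\MSE(F)$ is a convex quadratic function of
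$F(\sigma_m)$. It is minimal at $T^{(1)}_{t_m}(\sigma_m)$, where
$t_m=x_m^2/\varepsilon_m^2$. Let $I_m$ be the closed interval with endpoints
$t_m$ and $t_F(\sigma_m)$. The first sequence is nonincreasing in $m$ and the
second is nondecreasing, so any two of these compact intervals meet. Hence they
have a common point $t$. Replacing $F$ by $T^{(1)}_t$ increases no term of the
sum.
\end{proof}

Part (ii) covers white noise and every solution whose coefficients decrease in
modulus, however slowly. We do not know whether the constant $5/2$ in part (i)
is optimal.

%-------------------------------------------------------------
\section*{Appendix A}
%-------------------------------------------------------------
\textbf{Lemma~\ref{lem:shape}}

\medskip
\begin{proof}
For a step $F_k$ put $w_k=F_k/(1-F_k)$, so that \eqref{eq:product} becomes
$1-F=\prod_k(1+w_k)^{-1}$. For weighted and fractional steps, respectively,
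\[
\frac{w_k(\sigma)}{\sigma^2}=\frac{\sigma^{r-1}}{\alpha},\qquad
\frac{w_k(\sigma)}{\sigma^2}=\frac1\alpha\cdot\frac{s}{(1+s)^\gamma-1}
\quad\mbox{with }s=\frac{\alpha}{\sigma^2}.
\]
The function $(1+s)^\gamma$ is concave for $\gamma\le1$ and strictly convex for
$\gamma>1$. So $w_k(\sigma)/\sigma^2$ is nonincreasing in $\sigma$ if the degree
is at most two, and strictly increasing otherwise. For $n$ equal steps we have
$t_F=nw_1/\sigma^2$, which proves (ii).

For (iii), $F$ is nondecreasing because each step is. We claim that
$w_k/\sigma^p$ is nonincreasing for a step of degree at most $p$. For weighted
steps and for $\gamma\le1$ this follows from the formulas above. For $\gamma>1$
it holds because $\sigma^{2\gamma}/w_k=(\sigma^2+\alpha)^\gamma-\sigma^{2\gamma}$
is increasing and $2\gamma\le p$. Let $\sigma'<\sigma$ and
$\theta=(\sigma'/\sigma)^p$. Then
\[
\log(1+w_k(\sigma'))\ge\log(1+\theta w_k(\sigma))\ge\theta\log(1+w_k(\sigma)).
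\]
Summing over $k$ proves (iii). Taking $p=2$ also proves (i) for $n=\infty$,
where $t_F=-\sigma^{-2}\log(1-F)$.

It remains to prove (i) for finite $n$. If $F$ has fewer than $n$ steps, add
factors with $w_k=0$. Then
\[
G(\sigma):=\prod_{k=1}^n(1+w_k(\sigma))^{1/n}=1+\frac{t_F(\sigma)\,\sigma^2}{n}.
\]
For $\sigma'<\sigma$ and $\theta=(\sigma'/\sigma)^2$ we have
$1+w_k(\sigma')\ge(1-\theta)+\theta(1+w_k(\sigma))$. The geometric mean is
increasing and concave, so $G(\sigma')\ge(1-\theta)+\theta G(\sigma)$. This is
the inequality $t_F(\sigma')\ge t_F(\sigma)$.
\end{proof}

\end{document}
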